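\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Admissible and forbidden contact angles for two-phase flow problems with moving interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two viscous incompressible fluids in the plane, without surface tension, whose interface ends on a no-slip wall. For all densities and all viscosities $\mu_1>\mu_2$, we determine the contact angles at which the problem is locally well posed, apart from at most three end points. Let $\alpha$ be the angle of the more viscous fluid, and let $\alpha_*\in(\pi/2,\pi)$ solve $\alpha_*-\tan\alpha_*=\pi\mu_1/(\mu_1-\mu_2)$. If $\alpha<\pi/4$ or $\alpha_*<\alpha<3\pi/4$ at each contact point, there is a unique strong solution, and its contact angles stay constant. If $\pi/4<\alpha<\alpha_*$ or $\alpha>3\pi/4$ at one contact point, then for fluids started from rest by a generic smooth force there is no solution with Lipschitz velocity on any time interval. With finitely many exceptions for $\alpha$, there is not even a bounded weak solution with a $C^2$ interface. The right angle is forbidden for every viscosity jump. As a consequence, at forbidden angles the least-squares loss of physics-informed neural networks is bounded away from zero on every class of networks with a common Lipschitz bound.
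\end{abstract}
\end{frontmatter}

\section{Introduction}

The basic model for two immiscible viscous fluids consists of the Navier--Stokes equations in each phase, continuity of velocity and traction, and transport of the interface by the flow. Zhai, Sun, Xie, Zhu and Zhang \cite{Z} propose physics-informed neural networks (PINNs) for this model in a convex polygon with Dirichlet walls. They admit two geometries: an immersed interface, and a back-to-back arrangement in which the interface ends on the wall. Their error estimate assumes a piecewise $H^2$ exact solution, and its proof uses a Lipschitz bound on the trained velocity. All their experiments have an immersed interface. For the second geometry, which describes two layers of fluid in a container, one must first ask whether there is a regular solution for the method to approximate.

Global weak solutions exist in both geometries \cite{NP,Lions}, but they carry no information on the regularity of the interface. Strong solutions are well understood for interfaces that stay away from the wall \cite{DS,PS,LZ}. The evolution problem with contact points has mostly been studied under slip conditions, for two fluids at a right angle \cite{Wilke,HM} and for one fluid at other angles \cite{GT,GKLMS}. For a compressible model, Hoff and Perepelitsa \cite{HP} showed that an interface can become tangent to the wall at once; the no-slip compressible problem is taken up in \cite{comp}. That effect is driven by a pressure jump.

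At a no-slip wall, separable Stokes flows in a corner go back to \cite{Michael,Moffatt}. The closest earlier work is that of Anderson and Davis \cite{AD} on steady two-fluid corner flows. Related determinants are known for bimaterial elastic wedges \cite{DeSi}. These are local computations in a fixed wedge. To our knowledge, neither existence nor nonexistence of strong solutions has been proved for the incompressible model with a viscosity jump and a transported interface that meets a no-slip wall transversally.

In this paper we settle that question in two dimensions, for every angle except at most three. The contributions are: (1) an explicit division of the contact angles into admissible and forbidden ones, depending only on the viscosity ratio; (2) existence and uniqueness for data of any size at admissible angles (Theorem~\ref{thm:exist}); (3) nonexistence on every time interval at forbidden angles, from rest and for generic smooth forces (Theorem~\ref{thm:non}); and (4) a positive lower bound for the PINN loss at forbidden angles, independent of width and depth (Theorem~\ref{thm:pinn}). More than half of all angles are forbidden, however small the viscosity jump is. At the ratio $1000$ used in \cite{Z}, every angle above $\pi/4$ is forbidden.

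The mechanism is as follows. At a forbidden angle the Stokes system has a mode of size $r^\lambda$ with $\lambda<1$, where $r$ is the distance to the contact point. A regular solution must keep the coefficient of this mode equal to zero at all times, and this is one condition too many. We turn this observation into a decay estimate that is uniform over all putative solutions, and show that the linearized flow violates it. At an admissible angle the velocity gradient vanishes at the contact point. The angle is then frozen, which allows a fixed point argument.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:corner} treats the stationary problem near a contact point, and Section~\ref{sec:lag} the linear evolution. The two main theorems are proved in Section~\ref{sec:main} and applied to PINNs in Section~\ref{sec:pinn}. Section~\ref{sec:concl} lists what remains open.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $L^q(Y)$ consists of the measurable functions on $(0,T)\times\Omega$ whose $Y$-norm belongs to $L^q(0,T)$, and $H^1(Y)=H^1(0,T;Y)$. We set $V=\{\phi\in H^1_0(\Omega)^2:\dv\phi=0\}$, and $H$ is its closure in $L^2$. The symmetric gradient is $Dv$.

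\section{Model description}\label{sec:model}

Let $\Omega\subset\R^2$ be a bounded convex polygon. Let $\Gamma_0$ be a smooth simple arc that meets $\partial\Omega$ only at its end points $P_1,P_2$, transversally and away from the vertices. It divides $\Omega$ into $\Omega_1$ and $\Omega_2$. The densities $\rho_1,\rho_2>0$ are arbitrary, and the phases are labelled so that $\mu_1>\mu_2>0$. The \emph{contact angle} at $P_j$ is the interior angle of $\Omega_1$ there. With $\sigma_i=2\mu_iDv_i-p_iI$, the problem is
\begin{equation}\label{model}
\left\{
\begin{aligned}
\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\dv\sigma_i=f_i,\quad \dv v_i&=0&&\text{in }\Omega_i(t),\\
v_1=v_2,\quad \sigma_1n&=\sigma_2n&&\text{on }\Gamma(t),\\
v&=0&&\text{on }\partial\Omega,\\
v(0)=v^0,\quad\Gamma(0)&=\Gamma_0,
\end{aligned}\right.
\end{equation}
and $\Gamma(t)$ moves with the velocity $v$. This is the solution-driven, back-to-back case of \cite{Z} with homogeneous interface and wall conditions.

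Let $\chi$ be the indicator function of $\Omega_1(t)$. Let $\rho,\mu,f$ equal $\rho_i,\mu_i,f_i$ in phase $i$, and let $\chi^0,\rho^0,\mu^0$ denote initial values. A \emph{weak solution} on $(0,T)$ is a pair $\chi\in\{0,1\}$, $v\in L^\infty(L^2)\cap L^2(V)$, such that $\chi_t+\dv(\chi v)=0$ and $\chi(0)=\chi^0$ in the sense of distributions, and
\begin{equation}\label{weak}
\int_0^T\big[-(\rho v,\phi_t+v\cdot\nabla\phi)+(2\mu Dv,D\phi)-(f,\phi)\big]dt=(\rho^0v^0,\phi(0))
\end{equation}
for all $\phi\in L^2(V)\cap H^1(L^2)$ with $\phi(T)=0$.

\begin{definition}
A weak solution is \emph{Lipschitz} if $\nabla v\in L^2(L^\infty)$. It is \emph{tame} if $v\in L^2(L^\infty)$ and $\chi(t)=\chi^0\circ X(t)^{-1}$, where $X$ is the flow of some $b\in L^2(V)$ with $\nabla b\in L^2(L^\infty)$.
\end{definition}

\begin{remark}\label{rem:tame}
Lipschitz solutions are tame, with $b=v$. So is any bounded weak solution whose interface is a transversal arc from $P_1$ to $P_2$ with a regular parametrization that is $C^2$ in the parameter and in time. Indeed, the normal velocity is then $C^1$, vanishes at both ends and has mean zero. Its primitive along $\Gamma(t)$ is $C^2$ and vanishes to second order at the ends. Extend this primitive locally as a function of a graph variable, taking the distance to the wall as that variable near $P_j$. Gluing the extensions by a partition of unity gives a stream function for $b$.
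\end{remark}

The function $\alpha-\tan\alpha$ decreases from $+\infty$ to $\pi$ on $(\pi/2,\pi)$. Hence there is a unique $\alpha_*$ in this interval with
\begin{equation}\label{astar}
\alpha_*-\tan\alpha_*=\frac{\pi\mu_1}{\mu_1-\mu_2}.
\end{equation}

\noindent\textbf{Case 1: The admissible angles.} These form the set
\[
\cG=(0,\pi/4)\cup(\alpha_*,3\pi/4).
\]
The second interval is empty exactly when $\mu_1/\mu_2\ge(3\pi+4)/(4-\pi)\approx15.64$.

\smallskip
\noindent\textbf{Case 2: The forbidden angles.} These form the set
\[
\cN=(\pi/4,\alpha_*)\cup(3\pi/4,\pi),
\]
which always contains $\pi/2$. Only $\pi/4$, $\alpha_*$ and $3\pi/4$ can lie outside $\cG\cup\cN$.

\smallskip
Finally, put $a(u,\phi)=(2\mu^0Du,D\phi)$ and $\|u\|_\rho^2=(\rho^0u,u)$. The two-phase Stokes operator $\cA$ is the positive self-adjoint operator on $(H,\|\cdot\|_\rho)$ defined by $a(u,\phi)=(\rho^0\cA u,\phi)$ for $\phi\in V$.

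\section{Corner analysis}\label{sec:corner}

\subsection{The exponents}

Each vertex and each contact point has a tangent sector $W=\{r>0,\ 0<\theta<\Theta\}$ with a viscosity $\mu_W(\theta)$. At a vertex, $\Theta<\pi$ and $\mu_W$ is constant. At a contact point with angle $\alpha$, we have $\Theta=\pi$, $\mu_W=\mu_1$ for $\theta<\alpha$ and $\mu_W=\mu_2$ for $\theta>\alpha$. We write $W_r=W\cap B_r(0)$.

The field $\nabla^\perp(r^{1+\lambda}\Phi(\theta))$ solves the homogeneous no-slip Stokes problem in $W$ exactly when $\Phi\in H^2_0(0,\Theta)$ and
\begin{equation}\label{pencil}
\int_0^\Theta\mu_W\Big[\big(\Phi''+(1-\lambda^2)\Phi\big)\big(\Psi''+(1-\lambda^2)\Psi\big)-4\lambda^2\Phi'\Psi'\Big]d\theta=0
\end{equation}
for all $\Psi\in H^2_0(0,\Theta)$. If $\Phi\ne0$, we call $\lambda\in\mathbb C$ an \emph{exponent} and $\Phi$ an eigenfunction. The form in \eqref{pencil} is coercive for imaginary $\lambda$. In any vertical strip it is coercive for large $|\lambda|$ in the norm $\|\Phi''\|+|\lambda|\|\Phi'\|+|\lambda|^2\|\Phi\|$, since the real part of $\lambda$ contributes lower order terms. Thus each vertical strip contains finitely many exponents, and none is imaginary. At a convex vertex there is no exponent with $0\le\re\lambda\le1$ \cite{KO}.

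\begin{lemma}\label{lem:exp}
Consider a contact point with angle $\alpha$.
\begin{itemize}
\item[(a)] If $\alpha\in\cG$, no exponent satisfies $0\le\re\lambda\le1$.
\item[(b)] If $\alpha\in\cN$, there is an exponent in $(0,1)$.
\item[(c)] There is a finite set $\mathcal E\subset(3\pi/4,\pi)$, depending on $\mu_1/\mu_2$, such that for $\alpha\in\cN\setminus\mathcal E$ no eigenfunction with $0<\re\lambda<1$ vanishes at $\theta=\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\beta=\pi-\alpha$, $\omega=\pi-2\alpha$ and $\kappa=(\mu_1-\mu_2)/(\mu_1+\mu_2)\in(0,1)$. Let
\[
\mathcal T\Phi=\big(\Phi,\ \Phi',\ \Phi''+(1-\lambda^2)\Phi,\ \Phi'''+(1+3\lambda^2)\Phi'\big),
\]
with components numbered $0,\dots,3$. Equation \eqref{pencil} says that $(\partial^2+(1+\lambda)^2)(\partial^2+(1-\lambda)^2)\Phi=0$ in each phase, and that $\mathcal T_0\Phi$, $\mathcal T_1\Phi$, $\mu_W\mathcal T_2\Phi$, $\mu_W\mathcal T_3\Phi$ are continuous.

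For $\lambda\neq0$, the solutions with $\Phi(0)=\Phi'(0)=0$ have the basis $e_1=\sin\lambda\theta\sin\theta$ and $e_2=\int_0^\theta e_1$. With $S=\sin\lambda\theta$, $C=\cos\lambda\theta$, $s=\sin\theta$ and $c=\cos\theta$,
\begin{align*}
\mathcal Te_1&=\big(Ss,\ \lambda Cs+Sc,\ 2\lambda(Cc-\lambda Ss),\ -2\lambda(1-\lambda^2)Cs\big),\\
\mathcal Te_2&=\Big(\frac{\lambda Cs-Sc}{1-\lambda^2},\ Ss,\ 2\lambda Cs,\ 2\lambda(Cc+\lambda Ss)\Big).
\end{align*}
The singularities at $\lambda=\pm1$ are removable. The minors $d_{jk}=\mathcal T_je_1\mathcal T_ke_2-\mathcal T_ke_1\mathcal T_je_2$ are
\begin{gather*}
d_{01}=\frac{S^2-\lambda^2s^2}{1-\lambda^2},\qquad
d_{02}=\frac{2\lambda(SC-\lambda sc)}{1-\lambda^2},\qquad
d_{03}=d_{12}=2\lambda^2s^2,\\
d_{13}=2\lambda(SC+\lambda sc),\qquad d_{23}=4\lambda^2(C^2-\lambda^2s^2).
\end{gather*}
In phase 2 we use the variable $\pi-\theta$, which changes the signs of $\mathcal T_1$ and $\mathcal T_3$. From now on $s=\sin\alpha$, the subscripts $1,2$ on $S,C$ refer to $\theta=\alpha,\beta$, and $\sin\xi=\lambda s$. By Laplace expansion, the determinant of the four matching conditions is $-4\lambda^2/(1-\lambda^2)$ times
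\begin{multline*}
\mu_1^2(C_1^2-\sin^2\xi)(S_2^2-\sin^2\xi)+\mu_2^2(S_1^2-\sin^2\xi)(C_2^2-\sin^2\xi)\\
+2\mu_1\mu_2(S_1C_1S_2C_2+\sin^2\xi\cos^2\xi).
\end{multline*}
This expression is the product, over both signs, of
\[
\mu_1\cos(\lambda\alpha\mp\xi)\sin(\lambda\beta\pm\xi)+\mu_2\sin(\lambda\alpha\mp\xi)\cos(\lambda\beta\pm\xi)=\tfrac12(\mu_1+\mu_2)\,g_\pm(\lambda),
\]
where
\begin{equation}\label{gpm}
g_\pm(\lambda)=\sin\pi\lambda+\kappa\sin(\lambda\omega\pm2\xi).
\end{equation}
Thus $\Delta=g_+g_-$ is entire, and the exponents are the nonzero roots of $\Delta(\lambda)/(1-\lambda^2)$.

Since $|\omega|+2s\le\pi$, both $g_\pm'(0)=\pi+\kappa(\omega\pm2s)$ are positive. So $\Delta$ has a zero of order exactly two at $0$ and is positive for small $\lambda>0$. For $\alpha\ne\pi/2$, the branch with $\xi(1)=\alpha$ gives $g_+(1)=0$ and
\begin{equation}\label{der}
\Delta'(1)=-\kappa\sin4\alpha\,\big[\pi+\kappa(\omega+2\tan\alpha)\big].
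\end{equation}
By \eqref{astar}, the bracket is negative on $(\pi/2,\alpha_*)$ and positive on $(0,\pi/2)\cup(\alpha_*,\pi)$. Hence $\Delta'(1)<0$ for $\alpha\in\cG$.

(a) We first show that $\Delta(1+it)\ne0$ for real $t\ne0$. At such a zero there is $\xi=x+iy$ with
\[
\sin x\cosh y=\pm s,\qquad\cos x\sinh y=\pm ts,\qquad\kappa\sin(\lambda\omega+2\xi)=i\sinh\pi t,
\]
where the two signs agree. The last equation forces $\omega+2x\in\pi\mathbb Z$, that is, $x\in\alpha+\frac\pi2\mathbb Z$. It then reads $\kappa|\sinh(t\omega+2y)|=|\sinh\pi t|$. If $x\in\alpha+\pi\mathbb Z$, then $y=0$ and so $t=0$. Otherwise $|\sinh y|=|t|$ and $t=-\tan\alpha\tanh y$. Since $\omega$ and $\tan\alpha$ have the same sign, $t\omega$ and $y$ have opposite signs. Hence $|t\omega+2y|\le\max(|\omega|,2)|t|<\pi|t|$, a contradiction.

Now fix $\alpha\in\cG$ and let $\kappa$ decrease to $0$. Then $\alpha_*$ decreases, so $\alpha$ stays admissible. The only zeros of $\Delta$ on the boundary of the strip $0<\re\lambda<1$ remain a double zero at $0$ and a simple zero at $1$. There are no zeros with large imaginary part, uniformly in $\kappa$, because $|\omega|<\pi$. So the number of zeros in the open strip is constant.

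For small $\kappa$, Rouch\'e's theorem and comparison with $\sin^2\pi\lambda$ give exactly four zeros with $-\frac12<\re\lambda<\frac32$. At most one of them lies in the open strip, and it would be real and simple. But $\Delta$ is positive near both ends of $(0,1)$. Hence there is none. Finally, $\lambda=1$ is not an exponent because $\Delta'(1)\ne0$.

(b) Take $\xi=\arcsin(\lambda s)$ for $0\le\lambda\le1$. It suffices to show that one of $g_\pm$ takes a negative value. If $\pi/4<\alpha<\pi/2$, then $g_-(1)=\kappa\sin4\alpha<0$. If $\alpha>3\pi/4$, then $g_+(1)=\kappa\sin4\alpha<0$. If $\pi/2<\alpha<\alpha_*$, then $g_-(1)=0$ and $g_-'(1)=-\pi-\kappa(\omega+2\tan\alpha)>0$. If $\alpha=\pi/2$, then $g_-=\sin\pi\lambda-2\kappa\lambda\sqrt{1-\lambda^2}$, which is negative just below $1$.

(c) Since $d_{03}\ne0$, the solutions in one phase that vanish at the interface form a line, on which $\mathcal T\Phi$ is proportional to $(0,d_{01},d_{02},d_{03})$. The matching conditions become
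\[
d_{02}(\alpha)+d_{02}(\beta)=0,\qquad\mu_2d_{01}(\alpha)=\mu_1d_{01}(\beta).
\]
The first is $\sin\pi\lambda\cos\omega\lambda=0$. For $\alpha\in\cN$ and $0<\re\lambda<1$, this requires $\alpha>3\pi/4$ and $\lambda=\pi/(4\alpha-2\pi)$. The second is then
\[
\mu_2(\sin^2\lambda\alpha-\lambda^2\sin^2\alpha)=\mu_1(\sin^2\lambda\beta-\lambda^2\sin^2\alpha).
\]
Both sides are analytic in $\alpha$ near $[3\pi/4,\pi]$, and at $\alpha=\pi$ they equal $\mu_2$ and $0$. So there are finitely many solutions.
\end{proof}

\subsection{A decay estimate}

The next estimate requires no regularity of the viscosity, only that it be close to $\mu_W$ in measure on every scale. Its proof combines Kondrat'ev's method \cite{K,KMR} with a scaling argument of the kind used by Simon \cite{Simon}.

\begin{lemma}\label{lem:decay}
Let $0\le\gamma_0\le\gamma$ with $\gamma>0$. There are $\eps,C>0$, independent of $r_0$, with the following property. Let $\mu$ be measurable with values in $[\mu_2,\mu_1]$. Let $u\in H^1(W_{r_0})$ vanish on $\partial W$, and put $E(r)=\|\nabla u\|_{L^2(W_r)}$. Suppose that for all $r\le r_0$ and all divergence-free $\phi\in H^1_0(W_r)$,
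\begin{gather*}
|\{\mu\ne\mu_W\}\cap W_r|\le\eps r^2,\qquad\|\dv u\|_{L^2(W_r)}\le Mr^\gamma,\\
\Big|\int2\mu Du:D\phi\Big|\le Mr^\gamma\|\nabla\phi\|_{L^2}.
\end{gather*}
Suppose also that one of the following holds.
\begin{itemize}
\item[(i)] No exponent satisfies $\gamma_0\le\re\lambda\le\gamma$, and $E(r)=O(r^{\gamma_0})$.
\item[(ii)] $W$ is a contact sector, $\gamma_0=0$, and no eigenfunction with $0\le\re\lambda\le\gamma$ vanishes at $\alpha$. Moreover $u=\nabla^\perp\psi$ with $\psi=0$ on $\partial W$, and for each $r<r_0$ there is $\theta$ with $|\theta-\alpha|\le\eps$ and $|\psi(r,\theta)|\le Mr^{1+\gamma}$.
\end{itemize}
Then $E(r)\le Cr^\gamma\big(r_0^{-\gamma}E(r_0)+M\big)$ for $r\le r_0$.
\end{lemma}

\begin{proof}
We begin with a Liouville property. Let $U=\nabla^\perp\psi$ solve the homogeneous no-slip problem in $W$, with
\begin{equation}\label{growth}
\|\nabla U\|_{L^2(W_R)}\le\max(R^{\gamma_0},R^\gamma)\qquad\text{for all }R>0.
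\end{equation}
In the variable $t=\log r$, the function $w=\psi/r$ solves $\mathfrak a(\partial_t)w=0$, where $\mathfrak a(\lambda):H^2_0\to H^{-2}$ is the pencil \eqref{pencil}. Use a cutoff to write $w=w_-+w_+$, with supports in $\{t\le1\}$ and $\{t\ge0\}$. Then $g=\mathfrak a(\partial_t)w_+$ has compact support in $t$.

By \eqref{growth}, the Laplace transforms of $w_+$ and $w_-$ exist for $\re\lambda>\gamma$ and for $\re\lambda<\gamma_0$, respectively. They equal $\pm\mathfrak a(\lambda)^{-1}\hat g(\lambda)$. Coercivity for large $|\lambda|$ allows us to shift the contour in the inversion formula. Hence $\psi$ is a finite sum of terms $r^{1+\lambda}\sum_j(\log r)^j\Phi_j(\theta)$ with $\gamma_0\le\re\lambda\le\gamma$, whose leading coefficients are eigenfunctions. So $U=0$ in case (i). In case (ii), $U=0$ provided that $\psi$ vanishes on the ray $\theta=\alpha$, because the functions $r^{\lambda}(\log r)^j$ are linearly independent.

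Now scale to $r_0=1$. For $0<\tau<1$ let $m(r)=\max(r^\gamma,\tau^{\gamma-\gamma_0}r^{\gamma_0})$. The quantity $N=\sup_{r\le1}E(r)/m(r)$ is finite. It suffices to prove $N\le C(E(1)+M)$ uniformly in $\tau$ and then let $\tau\to0$.

If this fails, there is a sequence of examples with $\eps_n\to0$, $N_n=1$ and $E_n(1)+M_n\to0$. Choose $r_n$ with $E_n(r_n)\ge m_n(r_n)/2$. Then $r_n\to0$. The fields $U_n=u_n(r_n\cdot)/m_n(r_n)$ satisfy \eqref{growth} for $R\le1/r_n$, and $\|\nabla U_n\|_{L^2(W_1)}\ge1/2$. The rescaled viscosities converge locally in measure to $\mu_W$, and the rescaled data tend to zero. So every weak limit of $U_n$ solves the homogeneous problem. In case (ii) the stream functions converge locally uniformly, and their limit vanishes on the ray. Therefore $U_n\to0$ in $L^2(W_2)$.

Let $\zeta\in C_c^\infty(B_2)$ equal $1$ on $B_1$. Since $\dv(\zeta^2U_n)\to0$ in $L^2$, there are $y_n\to0$ in $H^1_0(W_2)$ with the same divergence. Testing with $\zeta^2U_n-y_n$ gives $\zeta DU_n\to0$ in $L^2$. By Korn's inequality $\nabla U_n\to0$ in $L^2(W_1)$, a contradiction.
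\end{proof}

\subsection{Regularity at admissible angles}

Suppose that both contact angles lie in $\cG$. Let $\Sigma$ be the set of vertices and contact points, and let $d=\operatorname{dist}(\cdot,\Sigma)$. By Lemma~\ref{lem:exp}(a), we can fix $\delta\in(0,1/2)$ so that no point of $\Sigma$ has an exponent with $0\le\re\lambda\le1+\delta$. Let $\cM$ be the algebra of functions with
\[
\|G\|_\cM=\|G\|_\infty+\sup_{r>0}r^{1/2-\delta}\|\nabla G\|_{L^4(\{d>r\}\setminus\Gamma_0)}<\infty .
\]
Morrey's and H\"older's inequalities on dyadic annuli show that $\cM$ embeds in $C^\delta(\overline\Omega_i)$, and in $W^{1,p}(\Omega_i)$ for $p<2/(1-\delta)$. The elements that tend to zero at $\Sigma$ form an ideal $\cM_0$, on which $|G|\le Cd^\delta\|G\|_\cM$.

\begin{lemma}\label{lem:ell}
Let $h\in L^4$ and $G,g\in\cM_0$, with $\int g=0$. Let $u\in H_0^1$ and $q\in L^2$, with $\int q=0$, satisfy $\dv u=g$ and
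\[
a(u,\phi)-(q,\dv\phi)=(h,\phi)-(G,\nabla\phi)\qquad\text{for all }\phi\in H^1_0.
\]
Then $\nabla u\in\cM_0$ and $\|\nabla u\|_\cM+\|q\|_\cM\le C(\|h\|_4+\|G\|_\cM+\|g\|_\cM)$.
\end{lemma}

\begin{proof}
Normalize the data to size one. Then $\|\nabla u\|+\|q\|\le C$. At each point of $\Sigma$, Lemma~\ref{lem:decay}(i) applies with small $r_0$, $\gamma_0=0$, $\gamma=1+\delta$ and $M\le C$. Here we use $|(h,\phi)|\le Cr^{3/2}\|\nabla\phi\|$ for $\phi\in H^1_0(W_r)$. Thus $E(r)\le Cr^{1+\delta}$.

Away from $\Sigma$, the wall and the interface are disjoint smooth curves. There the local $W^{2,4}\times W^{1,4}$ estimates for the Stokes system with Dirichlet or transmission conditions hold \cite{ADN,PS}. Rescale them to $R=\{r<d<4r\}$ and $R'=\{r/2<d<8r\}$, with derivatives taken in each phase:
\begin{align*}
\|(\nabla^2u,\nabla q)\|_{L^4(R)}\le C\big(&\|(h,\nabla G,\nabla g)\|_{L^4(R')}+r^{-1}\|(G,g)\|_{L^4(R')}\\
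&+r^{-3/2}\|\nabla u\|_{L^2(R')}\big)\le Cr^{\delta-1/2}.
\end{align*}
Hence $|\nabla u|\le Cr^\delta$ on $R$, and $q$ oscillates by at most $Cr^\delta$ on each component of $R\setminus\Gamma_0$. Summing over dyadic $r$ and adding the estimates away from $\Sigma$ completes the proof.
\end{proof}

\section{Lagrangian formulation}\label{sec:lag}

In this section the contact angles are arbitrary. Let $X(t)$ be Lipschitz maps with $\nabla X_t\in L^2(L^\infty)$. The adjugate matrix $A=\operatorname{adj}\nabla X$ is linear in $\nabla X$, and equals $(\nabla X)^{-1}$ if $X$ preserves area. Define $\ell(t)=\|A_t\|_\infty$ and
\begin{gather*}
D_Au=\operatorname{sym}(\nabla u\,A),\qquad a_A(u,\phi)=(2\mu^0D_Au,D_A\phi),\\
\dv_Au=\tr(\nabla u\,A)=\dv(Au),\qquad V_A=\{u\in H^1_0:\dv_Au=0\}.
\end{gather*}
We assume that $\|A-I\|_\infty\le\eps_0$, for a small constant $\eps_0$ that makes $a_A$ coercive.

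We remove the constraint by perturbing a right inverse of the divergence, an idea used in \cite{DM}. The Bogovskii operator $B$ maps $L^2$ functions of mean zero into $H^1_0$, with $\dv Bg=g$. It extends to a bounded map $(W^{1,p'}(\Omega))'\to L^p$ for $1<p<\infty$ \cite{GHH}. Hence $QR=B(\varphi\mapsto-(R,\nabla\varphi))$ defines a bounded operator $Q$ on $L^p$. Set
\[
Ju=u+Q((A-I)u).
\]
For $u\in H^1_0$ we have $Ju=u+B(\dv_Au-\dv u)$, so $\dv Ju=\dv_Au$. If $\eps_0$ is small, $S=J^{-1}$ is bounded on $H^1_0$, $L^{4/3}$, $L^2$ and $L^4$, and it maps $V$ onto $V_A$. Moreover $S_t=-LS$, where $L=SJ_t$ has norm at most $C\ell$ on each of these spaces.

\begin{lemma}\label{lem:lin}
Let $T\le1$, $k\in L^2(L^\infty)$, $F\in L^2(L^2)$ and $u^0\in V_{A(0)}$.

\textup{(a)} There is a unique $u\in L^\infty(H^1_0)\cap H^1(L^2)$ with $u(0)=u^0$ such that, for almost every $t$, $u\in V_A$ and
\begin{equation}\label{lin}
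(\rho^0(u_t+k\cdot\nabla u),\phi)+a_A(u,\phi)=(F,\phi)\qquad\text{for all }\phi\in V_A.
\end{equation}
With $C$ depending on bounds for $\|\ell\|_{L^2}$ and $\|k\|_{L^2(L^\infty)}$,
\begin{equation}\label{level1}
\|\nabla u\|_{L^\infty(L^2)}+\|u_t\|_{L^2(L^2)}\le C\big(\|\nabla u^0\|+\|F\|_{L^2(L^2)}\big).
\end{equation}

\textup{(b)} Suppose also that $k=0$, $A(0)=I$, $\|\ell\|_{L^2}\le1$ and $\|A_{tt}\|_{L^2(L^2)}\le T^{-1/4}$. Then
\begin{equation}\label{level2}
\|\nabla u_t\|_{L^2(L^2)}\le C_0,\qquad\|u_t\|_{L^2(L^4)}\le C_0T^{1/8},
\end{equation}
where $C_0$ depends on bounds for $\|\cA u^0\|$, $\|A_t(0)\|_\infty$, $\|F(0)\|$ and $\|F\|_{H^1(L^2)}$, but not on $T$.
\end{lemma}

\begin{proof}
(a) Let $V_n$ be spanned by the first $n$ eigenfunctions of $\cA$. Use the Galerkin method with $u=Sw$, $w(t)\in V_n$, and test functions $S\phi$, $\phi\in V_n$. Take for $w(0)$ the spectral projection of $J(0)u^0$. Testing with
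\[
z=Sw_t=u_t+Lu
\]
gives
\[
\frac d{dt}a_A(u,u)+c\|u_t\|^2\le C\|F\|^2+C(\ell+\ell^2+\|k\|_\infty^2)\|\nabla u\|^2 .
\]
Gr\"onwall's inequality and a weak limit give existence and \eqref{level1}. Uniqueness follows by testing with $u$.

(b) We have $\|J_{tt}\phi\|_{4/3}\le C\|A_{tt}\|\,\|\phi\|_4$. So the coefficients of the Galerkin system are absolutely continuous, and we may differentiate it in time. Let $\dot a_A$ be the time derivative of the form. Taking $\phi=w_t$ yields
\begin{multline*}
\frac12\frac d{dt}\|z\|_\rho^2+a_A(z,z)=(\rho^0(Lu)_t+F_t,z)+(\rho^0u_t-F,Lz)\\
+a_A(Lu,z)+a_A(u,Lz)-\dot a_A(u,z),
\end{multline*}
where $(Lu)_t=Lz-2L^2u+SJ_{tt}u$. Hence
\begin{multline*}
\frac d{dt}\|z\|_\rho^2+c\|\nabla z\|^2\le C\big[(\ell+\ell^2)\|z\|^2+\ell^2\|\nabla u\|^2\\
+\|F\|^2+\|F_t\|^2+\|A_{tt}\|\,\|\nabla u\|\,\|z\|_4\big].
\end{multline*}
The Galerkin equation at $t=0$, tested with $z(0)\in V_n$, gives $\|z(0)\|\le C_0$. Put $[z]=\|z\|_{L^\infty(L^2)}+\|\nabla z\|_{L^2(L^2)}$. By Ladyzhenskaya's inequality,
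\begin{equation}\label{lady}
\|z\|_{L^2(L^4)}\le CT^{1/4}[z].
\end{equation}
So Gr\"onwall's inequality and \eqref{level1} give $[z]^2\le C_0+C_0[z]$. Since $u_t=z-Lu$, the first bound in \eqref{level2} follows.

For the second bound, note that $\|A_t\|\le\|A_t(0)\|+T^{1/4}\le C_0$. Thus $\|Lu\|_4\le C\|A_t\|_8\|u\|_8\le C_0\ell^{3/4}$, and $\|\ell^{3/4}\|_{L^2(0,T)}\le T^{1/8}$. Combine this with \eqref{lady}.
\end{proof}

\begin{lemma}\label{lem:ws}
Let $(\chi,v)$ be a tame solution with $v^0\in V$ and $f\in L^2(L^2)$. Suppose that the flow $X$ of $b$ satisfies $\|A-I\|_\infty\le\eps_0$. Then $u=v\circ X$ is the solution of \eqref{lin} with $k=A\,((v-b)\circ X)$, $F=f\circ X$ and $u^0=v^0$.
\end{lemma}

\begin{proof}
Both $v$ and $b$ transport $\chi$, so
\begin{equation}\label{same}
\dv(\chi(v-b))=0 .
\end{equation}
It follows that $\dv(\rho^0k)=0$. Let $\zeta\in L^\infty(H_0^1)\cap H^1(L^2)$ satisfy $\zeta(t)\in V_{A(t)}$ and $\zeta(T)=0$. Then $\zeta\circ X^{-1}$ is admissible in \eqref{weak}, and
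\[
\int_0^T\big[-(\rho^0u,\zeta_t+k\cdot\nabla\zeta)+a_A(u,\zeta)-(F,\zeta)\big]dt=(\rho^0v^0,\zeta(0)).
\]
The solution $\tilde u$ of \eqref{lin} satisfies the same identity. By Lemma~\ref{lem:lin}(a) with time reversed, we may choose $\zeta$ so that
\[
-(\rho^0(\zeta_t+k\cdot\nabla\zeta),\phi)+a_A(\zeta,\phi)=(u-\tilde u,\phi)\qquad\text{for all }\phi\in V_A.
\]
Taking $\phi=u-\tilde u$ gives $u=\tilde u$.
\end{proof}

\section{Well-posedness analysis}\label{sec:main}

\subsection{The case of admissible angles}

We call $v^0\in V$ \emph{compatible} if $a(v^0,\phi)=(h^0,\phi)$ on $V$ for some $h^0\in L^4$. This holds for every piecewise $W^{2,4}$ field in $V$ whose tangential stress is continuous across $\Gamma_0$, and in particular for $v^0=0$.

\begin{theorem}\label{thm:exist}
Suppose that both contact angles lie in $\cG$. Let $v^0$ be compatible and let $f_1,f_2\in C^1([0,1]\times\overline\Omega)$. Then for some $T>0$ problem \eqref{model} has exactly one Lipschitz solution on $(0,T)$. If $X$ is its flow, then $u=v\circ X$ and $q=p\circ X$ satisfy
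\[
u\in H^1(H^1_0),\qquad\nabla u\in L^2(\cM_0),\qquad q\in L^2(\cM).
\]
In particular, $v_i\in L^2(0,T;H^2(\Omega_i(t)))$ and $p_i\in L^2(0,T;H^1(\Omega_i(t)))$. The interface is $C^{1,\delta}$ up to the wall, and both contact angles are constant in time.
\end{theorem}

\begin{proof}
Below, $C_0$ depends on the data but not on $T$.

\textbf{Step 1: The map.} Let $\mathcal K$ be the set of $\bar u\in H^1(H^1_0)$ with $\bar u(0)=v^0$, $\nabla\bar u\in L^2(\cM_0)$ and
\[
\|\nabla\bar u\|_{L^2(\cM)}\le1,\qquad\|\nabla\bar u_t\|_{L^2(L^2)}\le T^{-1/4}.
\]
By Lemma~\ref{lem:ell}, $\mathcal K$ contains the constant function $v^0$ for small $T$. By lower semicontinuity of the norms, it is complete in the metric of $L^2(H^1_0)$.

For $\bar u\in\mathcal K$ put $X=\mathrm{id}+\int_0^t\bar u$. Then $A-I\in\cM_0$ and $\|A-I\|_\cM\le T^{1/2}$. Extended by the identity, $X(t)$ is a bi-Lipschitz map of $\R^2$, so it maps $\Omega$ onto itself. Let $F=f_i(t,X)$ in $\Omega_i$, and let $u$ solve \eqref{lin} with $k=0$ and $u^0=v^0$. Lemma~\ref{lem:lin}(b) applies.

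For fixed $t$ put $h=F-\rho^0u_t$, and consider the problem
\begin{equation}\label{stat}
a_A(u,\phi)-(q,\dv_A\phi)=(h,\phi)\quad\text{for all }\phi\in H^1_0,\qquad\dv_Au=0 .
\end{equation}
This is the problem of Lemma~\ref{lem:ell} with
\[
G=(2\mu^0D_Au-qI)A^{\top}-(2\mu^0Du-qI),\qquad g=\dv u-\dv_Au.
\]
Since $\cM_0$ is an ideal, these terms lie in $\cM_0$ whenever $\nabla u,q\in\cM$. Their norms are at most $CT^{1/2}(\|\nabla u\|_\cM+\|q\|_\cM)$. A Neumann series therefore solves \eqref{stat} with $\nabla u\in\cM_0$ and $q\in\cM$. By coercivity this solution is our $u(t)$. With \eqref{level2} we obtain
\begin{equation}\label{maxreg}
\|\nabla u\|_{L^2(\cM)}+\|q\|_{L^2(\cM)}\le C\|h\|_{L^2(L^4)}\le C_0T^{1/8}.
\end{equation}
Hence $\bar u\mapsto u$ maps $\mathcal K$ into itself for small $T$.

\textbf{Step 2: Contraction.} Let $\bar u_2\in\mathcal K$. Of $\bar u_1\in L^2(H_0^1)$ we assume only $\|\nabla\bar u_1\|_{L^2(L^\infty)}\le1$. In this step, subscripts denote the objects built from $\bar u_1$ and $\bar u_2$. Put
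\[
\eta=\|\nabla(\bar u_1-\bar u_2)\|_{L^2(L^2)},\qquad\hat A=A_1-A_2,\qquad e=-S_1Q(\hat Au_2).
\]
Then $\|\hat A\|+\|F_1-F_2\|\le C_0T^{1/2}\eta$ at every time. Since $J_1(u_2+e)=J_2u_2$, the function $\phi=u_1-u_2-e$ lies in $V_{A_1}$, and $\phi(0)=0$. Moreover
\begin{align*}
\|\nabla e\|&\le C\|\nabla u_2\|_\infty\|\hat A\|,\\
\|e_t\|_{4/3}&\le C\big(\ell_1\|\hat A\|+\|\hat A_t\|\big)\|u_2\|_4+C\|\hat A\|\,\|\partial_tu_2\|_4 .
\end{align*}
So $\|\nabla e\|_{L^2(L^2)}\le C_0T^{1/2}\eta$ and $\|e_t\|_{L^2(L^{4/3})}\le C_0\eta$. Subtracting \eqref{stat} for $u_2$ from \eqref{lin} for $u_1$ gives
\begin{multline*}
\frac12\frac d{dt}\|\phi\|_\rho^2+a_{A_1}(\phi,\phi)=(F_1-F_2-\rho^0e_t,\phi)-a_{A_1}(e,\phi)\\
+(a_{A_2}-a_{A_1})(u_2,\phi)+(q_2,\tr(\nabla\phi\,\hat A)).
\end{multline*}
The last two terms are at most $C(\|\nabla u_2\|_\infty+\|q_2\|_\infty)\|\hat A\|\,\|\nabla\phi\|$. By \eqref{lady} and \eqref{maxreg}, we get $[\phi]^2\le C_0T^{1/4}\eta[\phi]$. Therefore
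\begin{equation}\label{contr}
\|\nabla(u_1-u_2)\|_{L^2(L^2)}\le C_0T^{1/4}\eta ,
\end{equation}
and the map has a fixed point $u$ for small $T$.

\textbf{Step 3: Conclusion.} At the fixed point, $\partial_t\det\nabla X=\dv_Au=0$. So $X$ preserves area, and $v=u\circ X^{-1}$, $p=q\circ X^{-1}$ solve \eqref{model}. Since $\nabla X-I\in\cM_0$, the curve $X(t)\Gamma_0$ is $C^{1,\delta}$ and its tangents at $P_1,P_2$ do not change.

By Lemma~\ref{lem:ws} with $b=v$, the Lagrangian velocity of any Lipschitz solution is also a fixed point on a short interval. So \eqref{contr} shows that it equals $u$ there. If the two solutions agree up to $t_0<T$, the computation of Step 2 on a short interval $(t_0,t_0+\tau)$ shows that they agree beyond $t_0$. This proves uniqueness.
\end{proof}

\subsection{The case of forbidden angles}

Let $\mathfrak F$ be the Fr\'echet space of all $f\in C^\infty([0,1]\times\overline\Omega)^2$ that vanish to infinite order at $t=0$. We take $v^0=0$ and $f_1=f_2=f\in\mathfrak F$. These data satisfy the compatibility conditions of every order.

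\begin{theorem}\label{thm:non}
Suppose that one contact angle $\alpha$ lies in $\cN$. There is a residual, and hence dense, set of $f\in\mathfrak F$ for which the following statements hold for every $T\in(0,1]$.
\begin{itemize}
\item[(a)] There is no tame solution on $(0,T)$ with $\nabla v(t)\in\bigcap_{p<\infty}L^p$ for almost every $t$. In particular, there is no Lipschitz solution.
\item[(b)] If $\alpha\notin\mathcal E$, for instance if $\alpha\le3\pi/4$, there is no tame solution on $(0,T)$ at all.
\end{itemize}
There are also such forces of the form $\eta(t)F(x)$ with $F\in C_c^\infty(\Omega\setminus\Gamma_0)^2$, as small as we wish in any $C^k$ norm.
\end{theorem}

\begin{proof}
Place the contact point at the origin. Fix $\gamma<1$ larger than the real parts of all exponents in the strip $0<\re\lambda<1$. In this proof, a \emph{solution} is a tame solution, which is required to satisfy the condition in (a) if $\alpha\in\mathcal E$. It is \emph{normalized} if
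\[
T\le T_0,\qquad\|v\|_{L^2(L^\infty)}+\|\nabla b\|_{L^2(L^\infty)}\le1,
\]
with $T_0$ chosen below. Every solution is normalized on a short enough interval.

\textbf{Step 1: A uniform decay estimate.} For a normalized solution, $|\nabla X-I|\le CT_0^{1/2}$, and so $|X(x)-x|\le CT_0^{1/2}|x|$. We can therefore fix $T_0$ and $r_0$, independently of the solution, so that Lemma~\ref{lem:ws} applies, $\mu(t)$ satisfies the hypothesis of Lemma~\ref{lem:decay}, and $\Gamma(t)\cap W_{r_0}\subset\{|\theta-\alpha|\le\eps\}$.

By Lemma~\ref{lem:ws} and \eqref{level1}, we have $(2\mu(t)Dv(t),D\phi)=(h(t),\phi)$ for all $\phi\in V$ and almost every $t$, where
\[
\|\nabla v\|_{L^\infty(L^2)}+\|h\|_{L^2(L^2)}\le C\|f\|_{L^2(L^2)}.
\]
For $\phi\in H^1_0(W_r)$ we have $|(h,\phi)|\le Cr\|h\|\,\|\nabla\phi\|$.

We claim that $\|\nabla v(t)\|_{L^2(W_r)}=O(r^\gamma)$ for almost every $t$, with no control yet of the constant. If $\alpha\in\mathcal E$, this follows from H\"older's inequality. Otherwise we use \eqref{same}. It shows that $v-b$ is tangent to the Lipschitz arc $\Gamma(t)$, so the stream functions of $v$ and $b$ agree on that arc. The stream function of $b$ is $O(|x|^2)$. The claim now follows from Lemma~\ref{lem:exp}(c) and Lemma~\ref{lem:decay}(ii).

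We may thus apply Lemma~\ref{lem:decay}(i) with $\gamma_0=\gamma$ and $M=C\|h(t)\|$. After integration in time,
\begin{equation}\label{key}
\|\nabla v\|_{L^\infty(L^2)}+\sup_{r\le r_0}r^{-\gamma}\|\nabla v\|_{L^2((0,T)\times W_r)}\le C\|f\|_{L^2(L^2)},
\end{equation}
with one constant for all normalized solutions.

\textbf{Step 2: A singular element of $D(\cA)$.} Let
\[
Z=\{w\in D(\cA):\|\nabla w\|_{L^2(W_r)}=O(r^\gamma)\}.
\]
On $Z$, Lemma~\ref{lem:decay}(i) bounds the implied constant by $C\|\cA w\|$. So $Z$ is closed in $D(\cA)$. We show that $Z\ne D(\cA)$.

By Lemma~\ref{lem:exp}(b), there is a real solution $U=\nabla^\perp\psi\neq0$ in $W$ that is homogeneous of degree $\lambda\in(0,\gamma)$. Its pressure $\Pi$ and its stress $\sigma=2\mu_WDU-\Pi I$ are homogeneous of degree $\lambda-1$. Near the origin, $\Gamma_0$ is a graph $x_1=x_2\cot\alpha+c(x_2)$ with $c(x_2)=O(x_2^2)$. The shear $Y(x)=(x_1-c(x_2),x_2)$ straightens it.

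Let $\zeta$ be a cutoff supported near the origin and equal to $1$ around it. Put
\[
w=\nabla^\perp(\zeta\,\psi\circ Y)\in V,\qquad\sigma'=(\sigma\circ Y)\operatorname{cof}\nabla Y .
\]
By the Piola identity, $\dv\sigma'=0$. Since $\nabla Y=I+O(r)$, the matrix $G=2\mu^0Dw-\zeta(\Pi\circ Y)I-\zeta\sigma'$ is bounded, and
\[
a(w,\phi)=(G,\nabla\phi)-(\sigma'\nabla\zeta,\phi)\qquad\text{for all }\phi\in V.
\]
Replace $G$ by smooth, uniformly bounded $G_n\to G$ in $L^2$. The corresponding solutions $w_n$ lie in $D(\cA)$ and converge to $w$ in $V$. If they all belonged to $Z$, Lemma~\ref{lem:decay}(i) would apply to them with a common $M$, because $\gamma<1$. This would give $\|\nabla w\|_{L^2(W_r)}\le Cr^\gamma$. But this norm is comparable to $r^\lambda$.

\textbf{Step 3: The linear flow leaves $Z$.} Let $K\ne0$ be a bounded linear functional on $D(\cA)$ that vanishes on $Z$. For $F\in L^2$, define $\hat F\in H$ by $(\rho^0\hat F,\phi)=(F,\phi)$ for $\phi\in H$. By density, there is $F\in C_c^\infty(\Omega\setminus\Gamma_0)^2$ with $K(\cA^{-1}\hat F)\ne0$. The function $t\mapsto K(e^{-t\cA}\hat F)$ is analytic on $(0,\infty)$, and its improper integral is $K(\cA^{-1}\hat F)$. So it does not vanish on any interval.

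Fix $T\le T_0$. Taking $\eta\in C_c^\infty(0,T)$ close to a Dirac mass, we find that
\[
w(t)=\int_0^t\eta(\tau)\,e^{-(t-\tau)\cA}\hat F\,d\tau\ \in C([0,T];D(\cA))
\]
satisfies $K(w(t))\not\equiv0$ on $(0,T)$. Put $g=\eta F$.

\textbf{Step 4: An open set of forces without normalized solutions.} We claim that there is $s_0>0$ with the following property. If $0<s<s_0$ and $\|f/s-g\|_{L^2(L^2)}<s_0$, then $f$ has no normalized solution on $(0,T)$.

Otherwise there are normalized solutions $(\chi_n,v_n)$ with $s_n\to0$ and $f_n/s_n\to g$. By \eqref{key}, $v_n/s_n$ is bounded in $L^\infty(V)$. The transport equation gives $\chi_n\to\chi^0$ weakly. The convergence is strong, because all these functions are indicators. Divide \eqref{weak} by $s_n$ and pass to the limit. The convective term disappears, so $v_n/s_n$ converges weakly to the solution $w$ of the linear problem.

By \eqref{key}, $\|\nabla w\|_{L^2((0,T)\times W_r)}\le Cr^\gamma$. Hence $\int_0^T\varphi\,w\,dt\in Z$ for every $\varphi\in C_c^\infty(0,T)$. Thus $K(w)\equiv0$, contrary to Step 3.

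\textbf{Step 5: Baire category.} For $n\ge1/T_0$, let $\mathfrak F_n$ be the set of forces that have a normalized solution on $(0,1/n)$. These sets increase with $n$, and their union contains every force that has a solution on some interval. It remains to show that each $\mathfrak F_n$ is nowhere dense.

A nonempty open set $O\subset\mathfrak F$ contains a force $f^*$ that vanishes for $t\le1/m$, for some $m\ge n$. Take $g$ from Step 3 with $T=1/m$. For small $s>0$ we have $f^*+sg\in O$. By Step 4, a neighbourhood of this force is disjoint from $\mathfrak F_m\supset\mathfrak F_n$. This proves (a) and (b). The same argument applies in the closed subspace of forces $\eta(t)F(x)$, which gives the last assertion.
\end{proof}

A continuous velocity in the class $H^1(0,T;H^2(\Omega_i(t)))$ is bounded, and its gradient lies in every $L^p$ with $p<\infty$. By Remark~\ref{rem:tame}, for the forces of Theorem~\ref{thm:non} the exact solution assumed in \cite[Theorem 4.1]{Z} cannot exist with a transversal $C^2$ interface.

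\section{Consequences for the PINNs method}\label{sec:pinn}

Fix a bounded smooth open set $\mathcal O\subset\R^2$ with $\mathcal O\cap\Omega=\Omega_2$. A \emph{trial function} consists of velocities $\mathcal V_1,\mathcal V_2\in C^2([0,T]\times\R^2)$ and pressures $\mathcal P_1,\mathcal P_2\in C^1([0,T]\times\R^2)$. As in \cite{Z}, the computed interface follows $\mathcal V_2$: phase 2 is the part of $\Omega$ covered by the image of $\mathcal O$ under the flow of $\mathcal V_2$.

The loss $\mathcal R$ is the continuous least-squares functional of \cite{Z}. It is a sum, with fixed positive weights, of the squared $L^2$ norms of all residuals in \eqref{model}, taken on the computed phases and interface. Let $\mathcal U_\Lambda$ be the set of trial functions with $\|\mathcal V_i(t)\|_{W^{1,\infty}(\R^2)}\le\Lambda$ for $i=1,2$ and all $t$.

\begin{theorem}\label{thm:pinn}
Let the geometry and the force be as in Theorem~\ref{thm:non}. Then $\inf_{\mathcal U_\Lambda}\mathcal R>0$ for every $T\in(0,1]$ and every $\Lambda>0$.
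\end{theorem}

\begin{proof}
Suppose that $\mathcal R\to0$ along a sequence in $\mathcal U_\Lambda$. Let $\chi_n,\rho_n,v_n,\sigma_n$ be the piecewise defined indicator, density, velocity and stress. The flows are uniformly bi-Lipschitz, so the interfaces have bounded length and speed. Along a subsequence, $\chi_n\to\chi$ in $L^1$ and $v_n\to v$ weakly-$*$ in $L^\infty$.

Extend $v_n$ by zero. Its gradient is a function bounded by $\Lambda$, plus a measure on the interface and the wall whose space-time mass tends to zero. The mass of $\dv v_n$ also tends to zero. Hence $v\in L^\infty(V)$, $\nabla v$ is bounded, and the piecewise gradients converge weakly-$*$ to $\nabla v$. By the transport theorem,
\[
\partial_t\chi_n+\dv(\chi_nv_n)\qquad\text{and}\qquad\partial_t(\rho_nv_n)+\dv(\rho_nv_n\otimes v_n-\sigma_n)-f
\]
are measures on $(0,T)\times\Omega$ of mass at most $C_\Lambda\mathcal R^{1/2}$.

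We now show that $v_n\to v$ strongly. For divergence-free $\phi\in C_c^\infty(\Omega)^2$, the functions $(\rho_nv_n,\phi)$ are bounded in $BV(0,T)$. So $(\rho_nv_n,\phi)\to(\rho v,\phi)$ in $L^2(0,T)$, and by density this holds for all $\phi\in H$.

The fields $v_n(t)$ are bounded in $BV\cap L^\infty$, so they lie in a fixed compact subset of $L^2$. Also $(v_n,\nabla\varphi)\to0$ in $L^2(0,T)$ for every $\varphi\in C^\infty(\overline\Omega)$. Let $\Pi_N$ project onto the first $N$ elements of an orthonormal basis of $H$. The last two facts give
\[
\lim_{N\to\infty}\limsup_{n\to\infty}\|v_n-\Pi_Nv_n\|_{L^2(L^2)}=0 .
\]
For fixed $N$, we have $\int_0^T(\rho_nv_n,\Pi_Nv_n)\,dt\to\int_0^T(\rho v,\Pi_Nv)\,dt$. Hence $\iint\rho_n|v_n|^2\to\iint\rho|v|^2$, and $v_n\to v$ in $L^2(L^2)$.

Passing to the limit shows that $(\chi,v)$ is a Lipschitz solution with $v^0=0$. This contradicts Theorem~\ref{thm:non}.
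\end{proof}

Thus the loss can tend to zero only if the Lipschitz norms of the networks tend to infinity. Observation terms, such as the pressure data used in \cite{Z}, do not remove this lower bound, since they only increase the loss.

\section{Conclusion}\label{sec:concl}

When the interface ends on a no-slip wall, local well-posedness of planar two-phase flow is decided by the contact angles and the viscosity ratio. The thresholds are $\pi/4$, $3\pi/4$ and the root $\alpha_*$ of \eqref{astar}. At admissible angles there is a unique strong solution with frozen contact angles. At forbidden angles, generic smooth forces admit no regular solution for any length of time, and no uniformly Lipschitz family of networks can drive the loss to zero.

We have not treated the threshold angles that lie outside $\cG\cup\cN$, or contact lines in three dimensions. Theorem~\ref{thm:non} concerns generic forces and does not decide a given one, such as gravity. It also does not describe the weak solutions at a forbidden angle. We expect their contact angle to jump instantly, but this remains to be proved.

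\begin{thebibliography}{99}
\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, Comm. Pure Appl. Math. 17 (1964) 35--92.
\bibitem{AD} D. M. Anderson, S. H. Davis, Two-fluid viscous flow in a corner, J. Fluid Mech. 257 (1993) 1--31.
\bibitem{DM} R. Danchin, P. B. Mucha, The incompressible Navier--Stokes equations in vacuum, Comm. Pure Appl. Math. 72 (2019) 1351--1385.
\bibitem{DeSi} J. P. Dempsey, G. B. Sinclair, On the singular behavior at the vertex of a bi-material wedge, J. Elasticity 11 (1981) 317--327.
\bibitem{DS} I. V. Denisova, V. A. Solonnikov, Motion of a Drop in an Incompressible Fluid, Birkh\"auser, 2021.
\bibitem{GHH} M. Gei{\ss}ert, H. Heck, M. Hieber, On the equation $\dv u=g$ and Bogovskii's operator in Sobolev spaces of negative order, Oper. Theory Adv. Appl. 168 (2006) 113--121.
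\bibitem{GKLMS} M. V. Gnann, H. Kn\"upfer, K. M. Lam, N. Masmoudi, J. Sauer, Stokes flow in a wedge with a moving contact point: well-posedness with a fixed contact angle and Navier slip, arXiv:2611.22008.
\bibitem{GT} Y. Guo, I. Tice, Stability of contact lines in fluids: 2D Navier--Stokes flow, arXiv:2010.15713.
\bibitem{HM} S. Hensel, A. Marveggio, Weak-strong uniqueness for the Navier--Stokes equation for two fluids with ninety degree contact angle and same viscosities, arXiv:2112.11154.
\bibitem{HP} D. Hoff, M. Perepelitsa, Instantaneous boundary tangency and cusp formation in two-dimensional fluid flow, SIAM J. Math. Anal. 41 (2009) 753--780.
\bibitem{KO} R. B. Kellogg, J. E. Osborn, A regularity result for the Stokes problem in a convex polygon, J. Funct. Anal. 21 (1976) 397--431.
\bibitem{K} V. A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, Trudy Moskov. Mat. Obshch. 16 (1967) 209--292.
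\bibitem{KMR} V. A. Kozlov, V. G. Maz'ya, J. Rossmann, Elliptic Boundary Value Problems in Domains with Point Singularities, Amer. Math. Soc., 1997.
\bibitem{LZ} X. Liao, R. Zimmermann, Global-in-time well-posedness for the two-dimensional incompressible Navier--Stokes equations with freely transported viscosity coefficient, arXiv:2409.06517.
\bibitem{Lions} P.-L. Lions, Mathematical Topics in Fluid Mechanics, Vol. 1, Oxford University Press, 1996.
\bibitem{Michael} D. H. Michael, The separation of a viscous liquid at a straight edge, Mathematika 5 (1958) 82--84.
\bibitem{Moffatt} H. K. Moffatt, Viscous and resistive eddies near a sharp corner, J. Fluid Mech. 18 (1964) 1--18.
\bibitem{NP} A. Nouri, F. Poupaud, An existence theorem for the multifluid Navier--Stokes problem, J. Differential Equations 122 (1995) 71--88.
\bibitem{PS} J. Pr\"uss, G. Simonett, Moving Interfaces and Quasilinear Parabolic Evolution Equations, Birkh\"auser, 2016.
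\bibitem{Simon} L. Simon, Schauder estimates by scaling, Calc. Var. Partial Differential Equations 5 (1997) 391--407.
\bibitem{Wilke} M. Wilke, Rayleigh--Taylor instability for the two-phase Navier--Stokes equations with surface tension in cylindrical domains, arXiv:1703.05214.
\bibitem{Z} Q. Zhai, P. Sun, X. Xie, X. Zhu, C.-S. Zhang, Physics-informed neural networks for solving two-phase flow problems with moving interfaces, arXiv:2604.00948.
\bibitem{comp} An ill-posedness problem for finite-energy weak solutions of the compressible Navier--Stokes equations under the no-slip boundary condition, preprint, arXiv:2612.49583.
\end{thebibliography}
\end{document}
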